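# A short proof of estimation and selection consistency for privacy-preserving integrative Cox regression, with a corrected oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye, He, Liu and Ma (2024) fit high-dimensional Cox models to several data sources by adding a minimax concave penalty to a quadratic loss built from summary statistics. Their main theorem gives the convergence rate of an oracle estimator and asserts that the penalized estimator equals it with probability tending to one. We show that this equality fails as printed, because the oracle is defined through the partial likelihood. We then give a short, self-contained proof of the rate, and of the equality with the oracle of the quadratic loss. We assume a fixed number of sources of comparable size, bounded covariates, restricted strong convexity exceeding the concavity of the penalty, and growth conditions on the sparsity and tuning parameters. For very sparse models of large dimension, our conditions can require a penalty level up to a factor $\sqrt{\log n}$ above the printed one. The original assumptions appear in a supplement that was not available to us, so we do not claim that they imply ours.

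**Keywords** Cox model · Global minimizer · Integrative analysis · Oracle property

**Mathematics Subject Classification** 62N01 · 62N02 · 62J07

## 1 Introduction

Survival studies with many covariates are often run at several sites that cannot exchange individual records. Each site can instead report a quadratic approximation of its likelihood, and the sum can be penalized centrally. Penalized quadratic approximations were studied by Wang and Leng (2007), and Cai et al. (2022) used them for heterogeneous high-dimensional sources. Ye et al. (2024) developed this approach for the Cox model, using the minimax concave penalty (MCP) of Zhang (2010) to separate null, homogeneous and heterogeneous effects. Their Theorem 2.1 concerns the global minimizer of the resulting nonconvex criterion.

Several methods are available for identifying such a minimizer. For least squares, Kim et al. (2008) treated dimensions below the sample size, and Kim and Kwon (2012) studied larger ones. Huang et al. (2012) treated the group MCP under convexity or a sparse Riesz condition. Zhang and Zhang (2012) proved that the global solution is sparse and identified it with the unique sparse local solution. Other work restricts the parameter space. Fan and Lv (2011) used unions of coordinate subspaces, and Loh and Wainwright (2017) used an $\ell_1$ ball and a primal–dual construction. Closest to our argument, Chen et al. (2026) constrained the total penalty and used the constraint to control the $\ell_1$ error. For the Cox model, Bradic et al. (2011) and Fan et al. (2021) established oracle properties for concave penalties, and Huang et al. (2013) analyzed the Lasso.

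In this article, we identify the unconstrained global minimizer by one comparison of objective values. The proof is simpler than these routes in three respects. First, a scalar inequality for the MCP replaces the optimality conditions, cone argument and sparsity bound for the unknown minimizer. Second, a deterministic bound on the Cox score limits the total penalty, so no side constraint is needed. Third, the Efron–Stein inequality replaces uniform convergence of risk-set averages.

Two qualifications are needed. Part (ii) of the printed theorem has to be corrected, since the two estimators it equates optimize different losses (Proposition 3.2). Also, we did not have the supplement containing the original assumptions (A1)–(A4) and proof. We therefore state our own assumptions and verify them for a class of designs. Remark 2.2 records where they restrict the printed tuning range.

## 2 Methods

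### 2.1 Integrative analysis

There are $K\ge2$ sources, with $n_k$ subjects in source $k$ and $n=\sum_k n_k$. Subjects are independent. A subject in source $k$ has covariates $Z_i\in\mathbb R^p$ and an event time with hazard $\lambda_0^{(k)}(t)\exp(Z_i^{\mathrm T}\beta_0^{(k)})$. Censoring is independent of the event time given $Z_i$. With observed times $T_i$ and failure indicators $\Delta_i$, the log partial likelihood of source $k$ is

$$
\ell_k(\beta)=\sum_i\Delta_i\Big\{Z_i^{\mathrm T}\beta-\log\sum_{l:\,T_l\ge T_i}e^{Z_l^{\mathrm T}\beta}\Big\},
$$

where both sums run over that source. Let $\widehat b^{(k)}$ minimize $-\ell_k(\beta)/n_k+a_k\|\beta\|_1$. The source reports $\widehat H^{(k)}=-\nabla^2\ell_k(\widehat b^{(k)})/n_k$ and $\widehat g^{(k)}=\widehat H^{(k)}\widehat b^{(k)}+\nabla\ell_k(\widehat b^{(k)})/n_k$.

Write $\beta^{(k)}=\mu+\alpha^{(k)}$ with $\sum_k\alpha^{(k)}=0$. The pairs $\theta=(\mu,\alpha)$ form a Euclidean space $\Theta$, in which all derivatives with respect to $\theta$ are taken. Split $\theta$ into $2p$ blocks $\theta_g$, namely the scalars $\mu_j$ and the vectors $\alpha_j=(\alpha_j^{(1)},\dots,\alpha_j^{(K)})$. Put $\lambda_{[g]}=\lambda_1$ for the former and $\lambda_{[g]}=\lambda_2$ for the latter. The estimator $\widehat\theta$ of Ye et al. (2024) minimizes over $\Theta$

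$$
Q(\theta)=L(\theta)+\sum_g\rho(\|\theta_g\|;\lambda_{[g]}),\qquad
L(\theta)=\frac12\sum_k\frac{n_k}{n}\Big\{\beta^{(k)\mathrm T}\widehat H^{(k)}\beta^{(k)}-2\widehat g^{(k)\mathrm T}\beta^{(k)}\Big\}.
$$

Here $\|\cdot\|$ is the Euclidean norm, and the MCP is

$$
\rho(t;\lambda)=\frac{\gamma\lambda^2}{2}-\frac{(\gamma\lambda-t)_+^2}{2\gamma},\qquad t\ge0,\quad\gamma>1. \tag{1}
$$

### 2.2 Theoretical properties

The numbers $K$ and $\gamma$ are fixed. The dimension, the true value $\theta_0$ and the nonrandom tuning parameters may depend on $n$. We abbreviate "with probability tending to one" as w.h.p.

Let $A$ be the set of nonzero blocks of $\theta_0$, let $q_0=|A|\ge1$, and let $\Theta_A$ be the subspace of vectors vanishing outside $A$. With $F(\theta)=-n^{-1}\sum_k\ell_k(\mu+\alpha^{(k)})$, define

$$
\widehat\theta^{\rm or}=\operatorname*{argmin}_{\Theta_A}F,\qquad
\widetilde\theta^{\rm or}=\operatorname*{argmin}_{\Theta_A}L .
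$$

The first is the oracle of Ye et al. (2024). The second is the oracle that has only the summary statistics.

Ye et al. use the coordinates $\varphi$, obtained from $\theta$ by dropping $\alpha^{(1)}$, and write $\mathcal S$ for the support of $\varphi_0$. The map $\theta\mapsto\varphi$ is a linear bijection that does not increase distances, and $q_0\le|\mathcal S|\le Kq_0$. It therefore suffices to work with $\theta$ in the proofs.

Put $H(\theta)=\nabla^2F(\theta)$, $H=H(\theta_0)$, $\|d\|_{2,1}=\sum_g\|d_g\|$, $a=\max_ka_k$ and $\lambda_*=\min(\lambda_1,\lambda_2)$. Let $B$ be the largest difference between two true linear predictors in the same source. We use the following assumptions.

**(C1)** $\|Z_i\|_\infty\le M$ for a constant $M$, and $\min_kn_k/n$ is bounded away from zero.

**(C2)** There are a constant $\kappa>0$ and a possibly random $\tau\ge0$ with $\tau q_0=o_p(1)$ such that, w.h.p.,

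$$
d^{\mathrm T}Hd\ge\kappa\|d\|^2-\tau\|d\|_{2,1}^2\qquad\text{for all }d\in\Theta. \tag{2}
$$

**(C3)** $n_ka_k^2-8M^2\log p\to\infty$ for each $k$, and $r_n:=q_0^{3/2}a^2=O(n^{-1/2})$.

**(C4)** $\gamma\kappa>1$ and $\tau e^{B}\log n=o_p(\lambda_*^2)$.

**Theorem 2.1** (Estimation and selection consistency) *Suppose that (C1) and (C2) hold.*

*(i) If $q_0^2=o(n)$, then $\widehat\varphi^{\rm or}$ exists and is unique w.h.p., and $\|\widehat\varphi^{\rm or}-\varphi_0\|=O_p(\sqrt{|\mathcal S|/n})$.*

*(ii) Suppose also that (C3) and (C4) hold and that, for some $\omega_n\to\infty$,*

$$
\min_{g\in A}\big(\|\theta_{0g}\|-\gamma\lambda_{[g]}\big)\ge\omega_n\sqrt{\frac{\log(2q_0)}{n}},\qquad
\lambda_*\ge\omega_n\sqrt{\frac{q_0+\log p}{n}}. \tag{3}
$$

*Then w.h.p. $Q$ has a unique global minimizer, whose nonzero blocks are exactly those in $A$. Moreover,*

$$
\mathbb P(\widehat\varphi\ne\widetilde\varphi^{\rm or})\to0,\qquad
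\|\widehat\varphi-\widehat\varphi^{\rm or}\|=O_p(r_n),\qquad
\|\widehat\varphi-\varphi_0\|=O_p\big(\sqrt{|\mathcal S|/n}\big).
$$

All proofs are given in the Appendix.

**Remark 2.1** The printed theorem has $\sqrt{\log(\max(q_0,1))/n}$ and $\sqrt{q_0\log(2p-q_0)/n}$ in place of the square roots in (3), once a misplaced parenthesis in the first is corrected. For $2\le q_0\le2p-2$, the printed conditions imply (3) after $\omega_n$ is divided by a constant. Outside this range, one of the printed logarithms is zero or undefined. If $r_n=o(n^{-1/2})$, then $\sqrt n\|\widehat\varphi-\widehat\varphi^{\rm or}\|\to0$ in probability, so the change of oracle does not affect limiting distributions.

**Remark 2.2** Assumption (C2) is restricted strong convexity, imposed only at the true parameter. If the smallest eigenvalue of $H$ is w.h.p. at least a constant $\kappa>1/\gamma$, then (C2) and (C4) hold with $\tau=0$.

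For the designs in Proposition 3.1, the second part of (C4) holds when $\lambda_*^2\gg\log n\,\log(2p)/n$. It is not needed if $p\log(2p)=o(n)$, and it follows from the printed bound on $\lambda_*$ if $\log n\lesssim q_0\le p$. In other cases it can require $\lambda_*$ to exceed the printed bound by a factor of up to $\sqrt{\log n}$. There our global result falls short of the printed range. Without (C4), we still prove that $\widetilde\theta^{\rm or}$ is w.h.p. a strict local minimizer, for every $\gamma>1$.

## 3 Examples

The first result derives (2) from conditions on the population. It allows $p\gg n$.

**Proposition 3.1** *Suppose that (C1) holds, $B$ is bounded by a constant, and subjects are identically distributed within each source. Suppose that for some constants $t_0,c>0$, any two subjects in the same source satisfy*

$$
\mathbb P(T_1\le t_0,\Delta_1=1)\ge c,\qquad
\mathbb E\big\{|u^{\mathrm T}(Z_1-Z_2)|\,I(T_1\wedge T_2\ge t_0)\big\}\ge c\|u\|\quad(u\in\mathbb R^p).
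$$

*Then (2) holds w.h.p. with a constant $\kappa>0$ and $\tau=O_p(\log(2p)/n)$. If $p\log(2p)=o(n)$, one may take $\tau=0$.*

The second result shows that the oracle has to be changed, even in a very regular model. Take equal sample sizes and any $p\ge1$ with $\log p=O(\sqrt n)$. Let the covariates be independent, the first Bernoulli$(1/10)$ and the others uniform on $\{-\nu,\nu\}$, where $\nu>0$ is a small constant. In each source, let $\beta_0^{(k)}=(1/2,0,\dots,0)^{\mathrm T}$, let the baseline hazard be $1$, and censor at time $1$. Set $a_k=3\sqrt{\log(np)/n_k}$ and $\lambda_1=\lambda_2=n^{-1/8}$.

**Proposition 3.2** *For sufficiently small $\nu$ and sufficiently large fixed $\gamma$, this model satisfies (C1)–(C4), (3) and the printed tuning conditions. Yet w.h.p. $\widehat\theta^{\rm or}$ is not even a local minimizer of $Q$. In particular, $\mathbb P(\widehat\varphi\ne\widehat\varphi^{\rm or})\to1$.*

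## 4 Discussion

Under (C1)–(C4) and (3), the estimator of Ye et al. (2024) recovers the null, homogeneous and heterogeneous effects and attains the oracle rate. It equals the summary-statistics oracle w.h.p. and lies within $O_p(r_n)$ of the partial likelihood oracle. The nonconvex part of the proof is confined to Lemma A.1, which is deterministic and applies to other quadratic losses. We do not know whether the factor $\log n$ in (C4) can be removed. A growing number of sources is also not covered.

## Appendix

Below, $C$ and $c$ are positive constants that do not depend on $n$ and may change between occurrences.

### A.1 The global minimizer

**Lemma A.1** *Let $L$ be a quadratic function whose Hessian satisfies (2) with $\kappa>1/\gamma$, and suppose that $G=L(0)-\inf L<\infty$. Let $\widetilde\theta$ minimize $L$ over $\Theta_A$. Suppose that*

$$
\|\widetilde\theta_g\|\ge\gamma\lambda_{[g]}\ \ (g\in A),\qquad
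\|\nabla_gL(\widetilde\theta)\|\le\varepsilon\lambda_*\ \ (g\notin A),\qquad
\tau q_0\le\varepsilon,\qquad\tau G\le\varepsilon\lambda_*^2,
$$

*where $10\varepsilon<\min\{1,(\kappa-1/\gamma)/2\}$. Then $\widetilde\theta$ is the unique global minimizer of $Q$.*

*Proof* Take any $\theta$ with $Q(\theta)\le\min\{Q(\widetilde\theta),Q(0)\}$. Put $d=\theta-\widetilde\theta$ and

$$
x=\|d\|,\qquad y=\sum_{g\notin A}\|d_g\|,\qquad P=\sum_{g\notin A}\rho(\|d_g\|;\lambda_{[g]}),\qquad V=x^2+P.
$$

Since $Q(\theta)\le Q(0)=L(0)$, we have $P\le G$. The MCP satisfies

$$
\lambda t\le2\rho(t;\lambda)+t\sqrt{2\rho(t;\lambda)}.
$$

Indeed, the first term suffices when $t\le\gamma\lambda$, and the second suffices otherwise. Summing over $g\notin A$ and applying the Cauchy–Schwarz inequality gives

$$
\lambda_*y\le2P+x\sqrt{2P}\le\sqrt{6PV}.
$$

Hence $\lambda_*y\le3V$ and $\tau\|d\|_{2,1}^2\le2\tau q_0x^2+2\tau y^2\le14\varepsilon V$.

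By (1), moving from $\widetilde\theta$ to $\theta$ lowers the penalty on a block $g\in A$ by at most $\|d_g\|^2/(2\gamma)$. As $\nabla L(\widetilde\theta)$ vanishes on $A$,

$$
\begin{aligned}
0\ge Q(\theta)-Q(\widetilde\theta)
&\ge-\varepsilon\lambda_*y+\tfrac12\big(\kappa x^2-\tau\|d\|_{2,1}^2\big)-\frac{x^2}{2\gamma}+P\\
&\ge\tfrac12(\kappa-1/\gamma)x^2+P-10\varepsilon V.
\end{aligned}
$$

This forces $V=0$, so $\theta=\widetilde\theta$. At least one of $0$ and $\widetilde\theta$ is an allowed choice of $\theta$, so $\widetilde\theta$ is one. Thus $Q(\widetilde\theta)\le Q(0)$, and $Q(\theta)\le Q(\widetilde\theta)$ implies $\theta=\widetilde\theta$. ∎

### A.2 The partial likelihood

For subject $i$ in source $k$, define $X_i\in\Theta$ by $X_i^{\mathrm T}\theta=Z_i^{\mathrm T}(\mu+\alpha^{(k)})$. Each block of $X_i$ has norm at most $M$, so $|X_i^{\mathrm T}d|\le M\|d\|_{2,1}$. Fix orthonormal coordinates within each block.

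Number the observed failures $m=1,2,\dots$ source by source, in time order within each source. Almost surely there are no ties. Let $i_m$ be the failing subject and $\mathcal R_m$ the risk set in its source. Let $w_{mi}(\theta)\propto\exp(X_i^{\mathrm T}\theta)$ be probability weights on $\mathcal R_m$, equal to zero elsewhere, with mean $E_m$ and variance $\operatorname{Var}_m$. Differentiation gives

$$
d^{\mathrm T}\nabla F(\theta)=-\frac1n\sum_m\xi_m,\qquad
d^{\mathrm T}H(\theta)d=\frac1n\sum_m\operatorname{Var}_m(X^{\mathrm T}d),
$$

where $\xi_m=X_{i_m}^{\mathrm T}d-E_m(X^{\mathrm T}d)$.

Let $\mathcal G_m$ contain the covariates, the data of earlier sources, and the history of the current source up to the $m$th failure, including its time but not the label $i_m$. In the Cox model, the conditional law of $i_m$ given $\mathcal G_m$ is $w_m(\theta_0)$ (Cox 1975). So at $\theta_0$, for nonrandom $d$, the $\xi_m$ are martingale differences with conditional variances $\operatorname{Var}_m(X^{\mathrm T}d)$. Terms after the last failure are set to zero.

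We use the inequalities of Hoeffding (1963) and Freedman (1975). If each of $N$ martingale differences lies, given the past, in an interval of length $h$, and $\sigma^2$ is the sum of their conditional variances, then

$$
\mathbb P\Big(\Big|\sum\xi_m\Big|\ge x\Big)\le2e^{-2x^2/(Nh^2)},\qquad
\mathbb P\Big(\Big|\sum\xi_m\Big|\ge x,\ \sigma^2\le z\Big)\le2e^{-x^2/\{2(z+hx)\}}.
$$

Write $U=\nabla F(\theta_0)$. Under (C1) and (C3), the first inequality with $h=2M$ and a union bound give

$$
\max_g\|U_g\|=O_p\big(\sqrt{\log(2p)/n}\big),\qquad
\|\nabla\ell_k(\beta_0^{(k)})\|_\infty\le n_ka_k/2\quad\text{w.h.p.} \tag{4}
$$

**Lemma A.2** *Under (C1), the following hold.*

*(a) With $s=2M\|d\|_{2,1}$, we have $e^{-s}H(\theta)\preceq H(\theta+d)\preceq e^sH(\theta)$.*

*(b) If the values $X_i^{\mathrm T}\theta$ within each source differ by at most $B'$, then for all $d$,*

$$
\{d^{\mathrm T}\nabla F(\theta)\}^2\le Ke^{B'}(1+\log n)\,d^{\mathrm T}H(\theta)d.
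$$

*(c) Let $U_A$ and $H_A$ be the restrictions to $\Theta_A$, and let $\Sigma=\mathbb EH_A$. Then $\mathbb E\|U_A\|^2\le M^2q_0/n$ and $\mathbb E\|H_A-\Sigma\|_{\rm F}^2\le Cq_0^2/n$.*

*Proof* (a) Each weight changes by a factor in $[e^{-s},e^s]$, and a variance is a minimum of weighted sums of squares.

(b) Consider one source, and number its failures from $1$. Put $e_i=\exp(X_i^{\mathrm T}\theta)$ and

$$
S_m=\min_z\sum_{i\in\mathcal R_m}e_i(X_i^{\mathrm T}d-z)^2.
$$

The minimum is attained at $z=E_m(X^{\mathrm T}d)$, and $\mathcal R_{m+1}\subseteq\mathcal R_m\setminus\{i_m\}$. Hence $S_m\ge e_{i_m}\xi_m^2+S_{m+1}$, where $S_{m+1}=0$ after the last failure. Iterating and dividing by $\sum_{\mathcal R_m}e_i$ gives

$$
\operatorname{Var}_m(X^{\mathrm T}d)\ge\frac{e^{-B'}}{n}\sum_{l\ge m}\xi_l^2.
$$

Summing over $m$ and using the Cauchy–Schwarz inequality,

$$
\Big(\sum_l\xi_l\Big)^2\le\Big(\sum_l\frac1l\Big)\sum_ll\,\xi_l^2\le(1+\log n)\,ne^{B'}\sum_m\operatorname{Var}_m(X^{\mathrm T}d).
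$$

Combining the sources costs a factor $K$.

(c) Orthogonality of martingale differences gives $\mathbb E\|U_A\|^2=\operatorname{tr}(\Sigma)/n\le M^2q_0/n$.

Let $W$ be an entry of $nH_A$. It is a sum over failures of weighted covariances of two coordinates bounded by $M$. Let $W_{-i}$ be the same quantity computed without subject $i$. The Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1) gives

$$
\operatorname{Var}W\le\sum_i\mathbb E(W-W_{-i})^2.
$$

Suppose that a point $(x,y)$ of weight $w$ is mixed into a law with means $\bar x,\bar y$ and covariance $v$. The new covariance is $(1-w)v+w(1-w)(x-\bar x)(y-\bar y)$, which differs from $v$ by at most $5M^2w$. Allowing also for the failure of subject $i$ itself,

$$
|W-W_{-i}|\le5M^2(1+\Gamma_i),\qquad\Gamma_i=\sum_mw_{mi}(\theta_0).
$$

A subject fails at most once, so $\mathbb E(\sum_{l\ge m}w_{li}\mid\mathcal G_m)\le1$. Consequently,

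$$
\mathbb E\Gamma_i^2\le2\,\mathbb E\sum_mw_{mi}\sum_{l\ge m}w_{li}\le2\,\mathbb E\Gamma_i\le2.
$$

Each of the at most $(Kq_0)^2$ entries of $H_A$ therefore has variance at most $C/n$. ∎

Part (a), and its use in Step 1 below, follow Hjort and Pollard (1993) and Huang et al. (2013); see also Bach (2010).

### A.3 Proof of Theorem 2.1

Write $\|d\|_H^2=d^{\mathrm T}Hd$ and $\widetilde\theta=\widetilde\theta^{\rm or}$. Assumption (C3) implies $\sqrt n\,a\to\infty$ and $(q_0a)^{3/2}=r_na^{-1/2}\to0$. In particular, it implies $q_0^2=o(n)$.

**Step 1: the oracle and the local Lasso estimators.** Fix a constant $C_0\ge1$, and consider the cone $\|d\|_{2,1}\le C_0\sqrt{q_0}\|d\|$. By (C2), w.h.p. $\|d\|^2\le2\|d\|_H^2/\kappa$ throughout this cone. Lemma A.2(a) and $\int_0^1e^{-st}dt\ge1/(1+s)$ then give, on the cone,

$$
D(d):=d^{\mathrm T}\{\nabla F(\theta_0+d)-U\}\ge\frac{\|d\|_H^2}{1+C\sqrt{q_0}\|d\|_H}.
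$$

So if $\zeta\ge0$ and $\sqrt{q_0}\,\zeta=o_p(1)$, then w.h.p., for all $d$ in the cone,

$$
D(d)\le\zeta\|d\|\quad\Longrightarrow\quad\|d\|_H\le C\zeta. \tag{5}
$$

Apply (5) on $\Theta_A$ with $\zeta=\|U_A\|$, which is $O_p(\sqrt{q_0/n})$ by Lemma A.2(c). It shows that $d^{\mathrm T}\nabla F(\theta_0+d)>0$ whenever $d\in\Theta_A$ and $\|d\|_H>C\zeta$. Hence $F$ attains its minimum over $\Theta_A$ in the ellipsoid $\|\theta-\theta_0\|_H\le C\zeta$. The minimizer is unique, because Lemma A.2(a) makes $F$ strictly convex on $\Theta_A$. Thus $\widehat d=\widehat\theta^{\rm or}-\theta_0$ satisfies

$$
\|\widehat d\|\le C\|\widehat d\|_H=O_p(\sqrt{q_0/n}).
$$

This proves (i).

Next put $\delta_k=\widehat b^{(k)}-\beta_0^{(k)}$, and let $I$ be the support of $\beta_0^{(k)}$, so that $|I|\le q_0$. Concavity of $\ell_k$, the Lasso optimality condition and (4) give

$$
0\le n_k^{-1}\delta_k^{\mathrm T}\{\nabla\ell_k(\beta_0^{(k)})-\nabla\ell_k(\widehat b^{(k)})\}\le\frac{a_k}{2}\big(3\|\delta_{k,I}\|_1-\|\delta_{k,I^c}\|_1\big).
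$$

In particular, $\|\delta_k\|_1\le4\sqrt{q_0}\|\delta_k\|$. Let $\check\theta=\theta_0+\delta$ be the point of $\Theta$ whose source coefficients are the $\widehat b^{(k)}$. Then $\delta$ lies in the cone for a $C_0$ depending only on $K$. Summing the last display with weights $n_k/n$ gives $D(\delta)\le Ca\sqrt{q_0}\|\delta\|$. By (5),

$$
\|\delta\|_H=O_p(a\sqrt{q_0}),\qquad\|\delta\|_{2,1}=O_p(q_0a).
$$

**Step 2: comparison of the two oracles.** Up to a constant, $L$ is the second-order Taylor polynomial of $F$ at $\check\theta$. Its Hessian is $\widehat H=H(\check\theta)$.

By Lemma A.2(a), every Hessian $H'$ on the segments from $\theta_0$ to $\check\theta$ and to $\widehat\theta^{\rm or}$ lies between $(1-\eta)H$ and $(1+\eta)H$, where $\eta=O_p(q_0a)=o_p(1)$. Hence $\widetilde\theta$ exists and is unique w.h.p., and

$$
|u^{\mathrm T}(H'-H)v|\le\eta\|u\|_H\|v\|_H\qquad(u,v\in\Theta).
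$$

Call a vector $R$ a *remainder* if $|u^{\mathrm T}R|\le O_p(r_n)\|u\|_H$ uniformly in $u\in\Theta$. With $\widetilde d=\widetilde\theta-\theta_0$,

$$
\nabla L(\widetilde\theta)=U+\widehat H\widetilde d+\int_0^1\{H(\theta_0+t\delta)-\widehat H\}\delta\,dt.
$$

The integral is a remainder, since $\eta\|\delta\|_H=O_p(r_n)$. The left side is orthogonal to $\widetilde d$, so

$$
(1-\eta)\|\widetilde d\|_H\le C\|U_A\|+O_p(r_n)=O_p(\sqrt{q_0/n}).
$$

Both $\eta\|\widetilde d\|_H$ and $\eta\|\widehat d\|_H$ are therefore $O_p(r_n)$. It follows that

$$
\nabla L(\widetilde\theta)=U+H\widetilde d+\widetilde R,\qquad
\nabla F(\widehat\theta^{\rm or})=U+H\widehat d+\widehat R, \tag{6}
$$

with remainders $\widetilde R$ and $\widehat R$. Both gradients vanish on $A$. Subtracting and multiplying by $\widetilde d-\widehat d\in\Theta_A$ gives

$$
\|\widetilde\theta-\widehat\theta^{\rm or}\|\le C\|\widetilde d-\widehat d\|_H=O_p(r_n). \tag{7}
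$$

**Step 3: bounds on single blocks.** A unit vector $u$ supported on one block has $\|u\|_H\le M$. By (3), (4) and (6),

$$
\max_g\|\nabla_gL(\widetilde\theta)\|\le\max_g\|U_g\|+M\|\widetilde d\|_H+O_p(r_n)=o_p(\lambda_*). \tag{8}
$$

We have $H_A\succeq0$ always and $H_A\succeq(\kappa/2)\mathbf I$ w.h.p., so $\Sigma\succeq(\kappa/3)\mathbf I$ for large $n$. For a coordinate vector $u$ of $\Theta_A$, the vector $v=\Sigma^{-1}u$ is nonrandom and satisfies $\|v\|\le C$. By (6),

$$
u^{\mathrm T}\widetilde d=-v^{\mathrm T}U-v^{\mathrm T}\widetilde R+v^{\mathrm T}(\Sigma-H_A)\widetilde d.
$$

By Lemma A.2(c), $\|H_A-\Sigma\|_{\rm F}=O_p(q_0/\sqrt n)$. The event $\mathcal E=\{\|H_A-\Sigma\|_{\rm F}\le1\}$ thus holds w.h.p., and on it $\|v\|_H^2\le u^{\mathrm T}v+\|v\|^2\le C$. The last two terms in the display are therefore $O_p(r_n+q_0^{3/2}/n)=O_p(r_n)$, uniformly in $u$.

For the first term, apply Freedman's inequality with $h=C\sqrt{q_0}$ and $z=Cn$. Since $q_0\log(2q_0)=o(n)$, for each fixed $t>0$ and all large $n$,

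$$
\mathbb P\Big(|v^{\mathrm T}U|\ge t\sqrt{\log(2q_0)/n},\ \mathcal E\Big)\le2(2q_0)^{-ct^2},
$$

with $c$ independent of $t$. A union bound over at most $Kq_0$ coordinates gives $\max_{g\in A}\|\widetilde d_g\|=O_p(\sqrt{\log(2q_0)/n})$. By (3), w.h.p.,

$$
\|\widetilde\theta_g\|>\gamma\lambda_{[g]}\qquad\text{for all }g\in A. \tag{9}
$$

**Step 4: global optimality.** Within each source, the linear predictors at $\check\theta$ differ by at most $B'=B+2M\|\delta\|_{2,1}=B+o_p(1)$. In particular, $\check\theta^{\mathrm T}\widehat H\check\theta\le B'^2/4\le e^{B'}$. By Lemma A.2(b) and the Cauchy–Schwarz inequality, w.h.p., for all $\theta$,

$$
\begin{aligned}
L(\theta)-L(0)&=\tfrac12\|\theta\|_{\widehat H}^2+\theta^{\mathrm T}\{\nabla F(\check\theta)-\widehat H\check\theta\}\\
&\ge\tfrac12\|\theta\|_{\widehat H}^2-C\sqrt{e^B\log n}\,\|\theta\|_{\widehat H}.
\end{aligned}
$$

Thus $G\le Ce^B\log n$ w.h.p., and (C4) gives $\tau G=o_p(\lambda_*^2)$.

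Fix $\kappa'\in(1/\gamma,\kappa)$. Since $\widehat H\succeq(1-\eta)H$, w.h.p. $\widehat H$ satisfies (2) with $\kappa'$ in place of $\kappa$. Together with (8), (9) and $\tau q_0=o_p(1)$, this verifies all hypotheses of Lemma A.1 w.h.p. Hence $\widetilde\theta$ is w.h.p. the unique global minimizer. The other claims in (ii) follow from (9), (7) and (i). ∎

Steps 1–3 do not use (C4). By (8) and (9), w.h.p. every sufficiently small $d\ne0$ satisfies

$$
Q(\widetilde\theta+d)-Q(\widetilde\theta)\ge\tfrac12d^{\mathrm T}\widehat Hd+\frac{\lambda_*}{4}\sum_{g\notin A}\|d_g\|>0.
$$

This proves the local statement in Remark 2.2.

### A.4 Proof of Proposition 3.1

The argument is a version of the small-ball method (Mendelson 2015). In source $k$, form $N=\lfloor n_k/2\rfloor$ disjoint pairs, and put

$$
Y_i=(Z_{2i-1}-Z_{2i})\,I(T_{2i-1}\wedge T_{2i}\ge t_0).
$$

W.h.p. at least $cn_k$ failures occur by time $t_0$. At each of them, every subject with $T_i\ge t_0$ has weight at least $e^{-B}/n_k$. Since $(x-z)^2+(y-z)^2\ge(x-y)^2/2$,

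$$
-n_k^{-1}u^{\mathrm T}\nabla^2\ell_k(\beta_0^{(k)})u\ge\frac cN\sum_i(u^{\mathrm T}Y_i)^2\ge c\Big(\frac1N\sum_i|u^{\mathrm T}Y_i|\Big)^2.
$$

Let $\epsilon_i$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12) give

$$
\mathbb E\sup_{\|u\|_1\le1}\Big|\frac1N\sum_i|u^{\mathrm T}Y_i|-\mathbb E|u^{\mathrm T}Y_1|\Big|
\le4\,\mathbb E\Big\|\frac1N\sum_i\epsilon_iY_i\Big\|_\infty\le8M\sqrt{\frac{2\log(2p)}{N}}.
$$

Therefore, uniformly in $u$,

$$
c\|u\|\le\frac1N\sum_i|u^{\mathrm T}Y_i|+O_p\big(\sqrt{\log(2p)/n}\big)\|u\|_1.
$$

Square this inequality, apply it to the source coefficients $u_k$ of $d\in\Theta$, and sum with weights $n_k/n$. Since $\sum_k\|u_k\|^2\ge\|d\|^2$ and $\|u_k\|_1\le\|d\|_{2,1}$, we obtain (2). The last claim follows from $\|d\|_{2,1}^2\le2p\|d\|^2$, after halving $\kappa$. ∎

### A.5 Proof of Proposition 3.2

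Here $M=1$, $B\le1/2$, $q_0=1$ and $\mathbb P(T_i\ge1\mid Z_i)\ge\exp(-e^{1/2})$. The difference of two covariate vectors has independent symmetric coordinates whose first absolute moments are bounded below. The inequalities of Jensen and Khintchine give $\mathbb E|u^{\mathrm T}(Z_1-Z_2)|\ge c\|u\|$. Proposition 3.1 thus applies with $t_0=1$. Substituting the tuning parameters verifies (C1)–(C4) and both sets of tuning conditions, for any fixed $\gamma>\max(1,1/\kappa)$.

Let $\mathbf e_1$ be the first coordinate vector, and put $f_k(b)=-\ell_k(b\mathbf e_1)/n_k$. Let $\pi_m(b)$ be the total weight in $\mathcal R_m$ of subjects whose first covariate is $1$. Summing over the failures of source $k$,

$$
f_k''=\frac1{n_k}\sum_m\pi_m(1-\pi_m),\qquad
f_k'''=\frac1{n_k}\sum_m\pi_m(1-\pi_m)(1-2\pi_m).
$$

For each value of the first covariate, the number at risk lies between its values at times $1$ and $0$. By the law of large numbers, uniformly in $m$ and $b\in[0,1]$,

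$$
\frac{\exp(-e^{1/2})}{9}+o_p(1)\le\frac{\pi_m}{1-\pi_m}\le\frac{e^2}{9}+o_p(1).
$$

Now $e^2<9$, and a positive fraction of subjects fail. So w.h.p. $f_k''\ge c_0$ and $f_k'''>0$ on $[0,1]$, for an absolute constant $c_0>0$. By (4), $|f_k'(1/2)|\le a_k/2\to0$. Hence the equations

$$
f_k'(b_k)=-a_k,\qquad\sum_kf_k'(b_*)=0
$$

have solutions w.h.p., all tending to $1/2$ in probability, and $|b_k-1/2|\le3a_k/(2c_0)$. The oracle $\widehat\theta^{\rm or}$ has $\mu_1=b_*$ and no other nonzero block.

For $j\ge2$, the mixed derivative $\partial_1\partial_j\ell_k/n_k$ is bounded in absolute value by $\nu$. If $\nu<c_0/3$, then (4) gives

$$
|\partial_j\ell_k(b_k\mathbf e_1)|/n_k\le a_k/2+3\nu a_k/(2c_0)<a_k.
$$

Thus $b_k\mathbf e_1$ satisfies the Lasso optimality conditions, strictly so outside the first coordinate. As $f_k$ is strictly convex, it is the unique Lasso solution. Strict convexity of $f_k'$ on $[0,1]$ now gives

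$$
\frac{\partial L}{\partial\mu_1}(\widehat\theta^{\rm or})=\frac1K\sum_k\{f_k'(b_k)+f_k''(b_k)(b_*-b_k)\}<\frac1K\sum_kf_k'(b_*)=0.
$$

Equality would require $b_k=b_*$ for all $k$, which is impossible because $\sum_kf_k'(b_k)<0$. Finally, $b_*>\gamma\lambda_1$ w.h.p., so the penalty is locally constant in $\mu_1$. A small increase in $\mu_1$ therefore lowers $Q$. ∎
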